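# A Short Soundness Proof for a Corrected Distributed Graph Augmentation Protocol in Multi-Agent Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many coordination tasks in multi-agent systems require a strongly connected communication network. When the network is only weakly connected, the agents should supply as few new links as possible, without a central coordinator. Ramos, Poças and Pequito proposed a four-phase protocol for this purpose, and their main theorem asserts that its output is optimal. We show that, as printed, the protocol is not optimal on a network of six agents. We amend two instructions, using no additional messages, and give a short, self-contained proof of the full conclusion of their theorem for the amended protocol, with the same time bound. The result covers every weakly connected digraph in their model: agents have unique identifiers, know their neighbors, can contact any agent whose identifier they know, and work in synchronized phases. The proof rests on one ordering property of the edges added in a round.

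## I. Introduction

Distributed consensus [1] and distributed optimization [2] commonly assume that information can travel from each agent to every other one. A deployed network may lack this property. This leads to the digraph augmentation problem, which asks for the fewest new links that make the network strongly connected.

Eswaran and Tarjan [3] solved the centralized problem in linear time, with an algorithm later corrected in [4]. For a weakly connected digraph with $\alpha$ source components and $\beta$ target components, the optimum is $\max\{\alpha,\beta\}$. A parallel algorithm appears in [5]. These methods take the whole digraph as input.

In the distributed setting, the work in [6] computes strongly connected components, and the work in [7] verifies and enforces strong connectivity without minimizing the number of new links. The method in [8] reaches the minimum by first building a possibly larger augmentation and then letting a virtual leader compute an optimal one.

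The work closest to ours is that of Ramos, Poças and Pequito [9]. Their protocol has no leader and never withdraws a link. Their main result, [9, Theorem 1], states that it returns a minimum augmentation. The proof combines the formula of [3], a four-case analysis of one *tight edge*, an extension to *tight sets* of edges, and a three-case verification that each round adds a tight set. However, the last two steps are incorrect, and so is the theorem for the protocol as printed (Section IV).

In this paper, our main contribution is a short proof of that theorem after two one-line amendments to the protocol. One fixes a choice that [9] leaves free, and the other adds a missing test. The class of networks, the communication model, exact optimality and the time bound are all retained. We replace the analysis of tight edges and tight sets by the single relation (2) below, from which the source and target components after a round can be read off directly. The proof invokes no earlier augmentation result, and it yields the formula of [3] for weakly connected digraphs as a by-product.

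The four phases are due to [9], as is the idea of joining a target to a source when each has a second partner. Proposing to the best neighbor in a common order is a standard device in matching algorithms [10], [11]. Matchings with the triangular pattern (2) are known as *uniquely restricted* [12]. What we add is the observation that this pattern makes simultaneous augmentations safe.

## II. Problem Statement

A network is a finite digraph $\mathcal G=(\mathcal V,\mathcal E)$, where an edge $(u,v)$, with *tail* $u$, lets agent $u$ send to agent $v$. We say that $u$ *reaches* $v$ if $u=v$ or there is a directed path from $u$ to $v$. The digraph is *strongly connected* if every node reaches every node. It is *weakly connected* if it is connected once directions are ignored. We study the minimum cardinality digraph augmentation problem.

**MCDAP.** *For a weakly connected $\mathcal G=(\mathcal V,\mathcal E)$, determine a smallest $\mathcal E^\ast\subseteq\mathcal V\times\mathcal V$ such that $(\mathcal V,\mathcal E\cup\mathcal E^\ast)$ is strongly connected.*

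We work in the model of [9].

**Assumption 1.** Agents have distinct integer identifiers (IDs). We identify each agent with its ID. ∇

**Assumption 2.** An agent knows the IDs of its current in-neighbors and out-neighbors. ∇

**Assumption 3.** An agent can set up a (long-range) connection with any agent whose ID it knows. ∇

**Assumption 4.** Communication proceeds in synchronous discrete steps, triggered by a clock or by external events. ∇

As is implicit in [9], we take Assumption 4 to include that a phase starts once all agents have finished the previous one. Agents are given no further information, not even $|\mathcal V|$.

## III. A Corrected Distributed Graph Augmentation Protocol and Its Soundness

We first describe the protocol (Algorithm 1) and check that the agents have the information it uses (Lemma 1). Next, Lemma 2 and Proposition 1 determine the effect of one round. Soundness and complexity follow in Theorems 1 and 2.

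A *strongly connected component* (SCC) is a maximal set of nodes that reach one another. It is an *s-SCC* if some edge leaves it and none enters it, and a *t-SCC* if some edge enters it and none leaves it. It is *isolated* if no edge enters or leaves it. In a weakly connected digraph, an SCC is isolated exactly when it equals $\mathcal V$.

We call the smallest agent of an s-SCC a *source*, and the smallest agent of a t-SCC a *target*. Their numbers are denoted by $\alpha$ and $\beta$. Suppose that $\mathcal G$ is weakly but not strongly connected. Walking backward and forward in the acyclic digraph of its SCCs shows that

$$\text{every node is reached by a source and reaches a target.}\tag{1}$$

For a source $s$, let $N(s)$ be the set of targets that $s$ reaches. For a target $t$, let $N(t)$ be the set of sources that reach $t$. A source or target $u$ is *branching* if $|N(u)|>1$.

---

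**Algorithm 1.** Repeat the following *round*. All notions refer to the digraph at the start of the round.

**Phase 1 (each agent $u$).** Let $x_u^{(0)}=\emptyset$, and let $x_u^{(1)}$ be the set of edges with tail $u$. At step $k=1,2,\dots$, send $x_u^{(k)}\setminus x_u^{(k-1)}$ to the out-neighbors, and form $x_u^{(k+1)}$ by adding the received edges to $x_u^{(k)}$. Stop when $x_u^{(k+1)}=x_u^{(k)}$, and compute the SCCs from the known edges. If the SCC of $u$ is isolated, exit.

**Phase 2 (each target $t$).** Send $N(t)$ to every $s\in N(t)$.

**Phase 3 (each source $s$).** If $N(s)$ contains a branching target, *propose* to **the smallest one** by sending it $N(s)$. Otherwise, add the edge $(t,s)$ for every $t\in N(s)$.

**Phase 4 (each target $t$).** If some branching source proposed to $t$, add $(t,s)$ for one such source $s$, chosen arbitrarily. Otherwise, **provided that every member of $N(t)$ proposed to $t$**, add $(t,s)$ for every $s\in N(t)$.

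---

The two bold clauses inside Phases 3 and 4 are the amendments. In [9], a source proposes to an arbitrary branching target, and the last instruction is executed as soon as there is at least one proposal.

*Illustrative example:* Let $\mathcal G_1$ have nodes $1,\dots,6$ and edges

$$(1,4),\ (2,4),\ (2,5),\ (2,6),\ (3,5).$$

In the first round, sources $1$ and $2$ propose to $4$, and source $3$ proposes to $5$. Target $4$ adds $(4,2)$. Target $5$ adds nothing, because $3$ is not branching and $2$ proposed elsewhere. The next two rounds add $(5,1)$ and $(6,3)$, completing the cycle $1,4,2,6,3,5,1$.

**Lemma 1.** *Phase 1 ends within $|\mathcal V|$ steps, and each agent then knows every SCC that reaches it, together with the type of that SCC.*

*Proof:* Ignore the stopping rule for the moment. By induction, $x_u^{(k)}$ consists of the edges whose tail has distance less than $k$ to $u$. Hence $x_u^{(k+1)}=x_u^{(k)}$ for some $1\le k\le|\mathcal V|$. For any such $k$, no node has distance exactly $k$ to $u$, since it would contribute a new edge. So no node has a larger finite distance either. Thus $u$ has nothing more to learn or forward, and stopping changes nothing. At that point $u$ knows all edges whose tail reaches $u$. These include all edges inside, entering or leaving any SCC that reaches $u$. ∎

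Consequently, each agent knows whether it is a source or a target, and each target $t$ knows $N(t)$. From Phase 2, each source $s$ learns $N(s)$ and which of its members are branching. A proposal reveals whether its sender is branching. Every instruction can therefore be executed by the agent concerned.

The next lemma explains the two "otherwise" branches. Its statement for sources is also observed in [9].

**Lemma 2.** *Let $\mathcal G$ be weakly connected with $\alpha,\beta\ge2$. For every source or target $u$, the set $N(u)$ has a branching member.*

*Proof:* By reversing all edges if needed, assume that $u$ is a source. Suppose that $N(t)=\{u\}$ for all $t\in N(u)$, and let $R$ be the set of nodes that $u$ reaches. No edge leaves $R$. Consider an edge $(a,b)$ with $b\in R$. By (1), some source $s$ reaches $a$, and $b$ reaches some target $t$. Then $t\in N(u)$ and $s\in N(t)$, so $s=u$ and $a\in R$. Hence no edge enters $R$ either, and weak connectivity gives $R=\mathcal V$. This is impossible, since $u$ cannot reach a second source. ∎

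We can now describe a whole round at once.

**Proposition 1.** *Let $\mathcal G$ be weakly but not strongly connected, and let $\mathcal G'$ result from one round of Algorithm 1.*

*(i) If $\min\{\alpha,\beta\}=1$, the round adds $\max\{\alpha,\beta\}$ edges and $\mathcal G'$ is strongly connected.*

*(ii) Otherwise, the round adds $k\ge1$ edges, and $\mathcal G'$ has $\alpha-k\ge1$ sources and $\beta-k\ge1$ targets.* △

*Proof:* (i) If $\alpha=1$, no target is branching, so there are no proposals and the source adds an edge from every target. If $\alpha>1=\beta$, all sources propose to the target and none is branching, so the target adds an edge to every source. In both cases the new edges are all the $\alpha\beta=\max\{\alpha,\beta\}$ edges from a target to a source. By (1), $\mathcal G'$ is strongly connected.

(ii) By Lemma 2, neither "otherwise" branch adds an edge. Branching targets exist, and the smallest one, $t$, receives a proposal from every member of $N(t)$. One of these members is branching, so at least one edge is added.

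List the new edges as $(t_1,s_1),\dots,(t_k,s_k)$ with $t_1<\dots<t_k$. All their endpoints are branching, and the $s_i$ are distinct because a source proposes only once. Call the remaining sources and targets of $\mathcal G$ *free*. Since $t_i$ is the smallest branching target in $N(s_i)$,

$$s_i\text{ reaches }t_j\text{ in }\mathcal G\quad\Longrightarrow\quad i\le j.\tag{2}$$

As $t_i$ is branching, it is reached in $\mathcal G$ by a source $s\ne s_i$. Through the new edge $(t_i,s_i)$, this source reaches $s_i$ in $\mathcal G'$. By (2), either $s$ is free or $s=s_h$ with $h<i$. By induction on $i$, every $s_i$ is reached in $\mathcal G'$ by a free source.

Likewise, $s_i$ reaches in $\mathcal G$ a target $t\ne t_i$, so $t_i$ reaches $t$ in $\mathcal G'$. By (2), either $t$ is free or $t=t_j$ with $j>i$. By downward induction on $i$, every $t_i$ reaches a free target in $\mathcal G'$.

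With (1), it follows that in $\mathcal G'$ every node is reached by a free source and reaches a free target. In particular, both kinds of free agents exist, every s-SCC of $\mathcal G'$ contains a free source, and every t-SCC of $\mathcal G'$ contains a free target. Conversely, no new edge touches the SCC of a free source or target, so it remains an s-SCC or a t-SCC, respectively. Hence $\mathcal G'$ has exactly $\alpha-k$ sources and $\beta-k$ targets. ∎

**Theorem 1.** *Under Assumptions 1–4, on every weakly connected digraph and for all choices in Phase 4, Algorithm 1 terminates and solves MCDAP distributively. It adds exactly $\max\{\alpha,\beta\}$ edges in at most $\min\{\alpha,\beta\}$ rounds, and all agents exit in the following Phase 1.* ∘

*Proof:* By Lemma 1, the agents can execute each round. They all exit in Phase 1 if the current digraph is strongly connected, and none exits otherwise. This settles the case of a strongly connected input, for which $\alpha=\beta=0$.

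For any other input, apply Proposition 1 to successive rounds. A round of type (ii) lowers both the number of sources and the number of targets by the number $k\ge1$ of edges it adds, and leaves both positive. These rounds therefore add $\min\{\alpha,\beta\}-1$ edges in total. One round of type (i) then adds $\max\{\alpha,\beta\}-\min\{\alpha,\beta\}+1$ edges and makes the digraph strongly connected. This gives the stated numbers of edges and rounds.

Finally, any feasible augmentation contains an edge entering each s-SCC and an edge leaving each t-SCC. Since SCCs are disjoint, it has at least $\max\{\alpha,\beta\}$ edges. ∎

We also recover the bound stated in [9, Theorem 2]. As there, handling one edge or one ID has unit cost.

**Theorem 2.** *Under Assumptions 1–4, if $\mathcal G$ is weakly but not strongly connected, each agent executes Algorithm 1 in time $\mathcal O(|\mathcal V||\mathcal E|\min\{\alpha,\beta\})$.* ∘

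*Proof:* Weak connectivity gives $|\mathcal V|\le|\mathcal E|+1$. At most $|\mathcal V|$ edges are added, so the digraph always has $\mathcal O(|\mathcal E|)$ edges. Phase 1 has at most $|\mathcal V|$ steps, over which an agent sends and receives each edge at most once per neighbor. The SCCs are then computed in linear time [13]. In Phases 2–4, an agent handles $\mathcal O(|\mathcal V|)$ messages of at most $|\mathcal V|$ IDs each. A round thus costs $\mathcal O(|\mathcal V||\mathcal E|)$, and by Theorem 1 at most $\min\{\alpha,\beta\}+1$ rounds are started. ∎

## IV. Illustrative Examples

We show that neither amendment can be dropped. Both networks below have sources $1,2,3$ and targets $4,5,6$, so their optimum is three edges.

### A. The Test in Phase 4

Run the printed protocol of [9] on $\mathcal G_1$. Source $1$ must propose to $4$, and source $3$ must propose to $5$. Source $2$ proposes to $4$ or to $5$. The two options are symmetric, so assume that it chooses $4$, the smaller one. Target $4$ adds $(4,2)$. Target $5$ has a proposal from the non-branching source $3$ only, and adds $(5,3)$.

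Now $\{3,5\}$ and $\{6\}$ are t-SCCs, so at least two more edges are needed. Hence *no* execution of the printed protocol solves MCDAP on $\mathcal G_1$, and [9, Theorem 1] fails as stated.

Here we have read line 10 of Phase 4 in [9], whose index set is misprinted, as ranging over the proposers. The proof in [9] lets it range over all of $N(t)$. Under that reading, the first round adds $(4,2)$, $(5,2)$ and $(5,3)$ and leaves $6$ a target, so a fourth edge is again needed.

### B. The Choice in Phase 3

Keep the test in Phase 4, but let a source propose to any branching target. Consider the digraph $\mathcal G_2$ with edges

$$(1,4),\ (1,5),\ (2,4),\ (2,5),\ (2,6),\ (3,6).$$

Sources $1,2,3$ may propose to $4,5,6$, respectively. The round then adds $(4,1)$ and $(5,2)$, which violate (2). Afterward, $\{1,2,4,5\}$ and $\{3\}$ are s-SCCs, so at least four edges are used in total.

Each of the two edges is tight in the sense of [9], and their endpoints lie in four distinct SCCs. Yet together they lower $\max\{\alpha,\beta\}$ by only one, which contradicts [9, Proposition 2]. Each edge relies on a second source that the other edge uses up. Relation (2) excludes such circular dependence.

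## V. Conclusions

With two amended instructions, the protocol of [9] computes a minimum strongly connecting augmentation of every weakly connected network under Assumptions 1–4, within the time bound originally stated. Once sources propose to their smallest branching target, the edges of a round satisfy (2), and soundness follows by induction along that order.

The analysis uses synchronized phases and a topology that changes only through the added edges. Relaxing either condition is a natural direction for future work.
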